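\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{dsfont}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\logit}{logit}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\Qs}{\bar Q^\star}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}

\title{A Short Proof of Efficiency of the Second-Order Estimator\\
of the Mean of a Variable Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We give a short proof of the theorem of D\'iaz, Carone and van der Laan on the
asymptotic efficiency of the second-order targeted minimum loss-based estimator
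of a mean under missingness at random. The obstacle is a $V$-statistic whose
kernel depends on the data through both the nuisance estimators and the
bandwidth. Fourier inversion turns its degenerate part into an integral of
products of two ordinary empirical processes, and the Cauchy--Schwarz inequality
bounds this integral for all admissible bandwidths at once. No theory of
$U$-processes is needed. We also show that the smoothness assumed of the
covariate density must be understood to hold across the boundary of its support.
For densities that jump there, the same proof identifies one additional term,
and an example shows that this term can destroy efficiency.
\end{abstract}

\section{Introduction}\label{intro}

The mean of an outcome that is missing at random can be estimated efficiently by
doubly robust methods, among them targeted minimum loss-based estimation (TMLE)
\cite{vdLR06}. These methods require the product of the errors in the outcome
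regression and in the missingness score to vanish faster than $n^{-1/2}$.
Second-order estimators, which originate with Robins et al.\
\cite{robins08,robins09}, estimate this product and remove it, leaving a product
of three errors. Carone et al.\ \cite{carone14} developed a targeted version of
the idea, and D\'iaz, Carone and van der Laan \cite{DCvdL} applied it to the
missing data problem. Their Theorem~1 gives conditions under which the resulting
estimator, the 2-TMLE, is efficient. Later developments are reviewed in
\cite{wang26}.

In this paper we give a short proof of that theorem. Its difficulty lies in a
$V$-statistic built from a smoothing kernel. The kernel becomes singular as $n$
grows, and the same sample is used to fit the nuisance functions, to choose the
bandwidth and to evaluate the statistic. We take the smoothing kernel outside the
empirical processes by writing it as a mixture: of complex exponentials in the
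quadratic part of the statistic, and of shifts in the linear part. The bandwidth
then appears only in the mixing weights, where its randomness is harmless.

Both devices have a history. Parzen \cite{parzen62} used Fourier inversion to
prove uniform consistency of a kernel density estimator when $nh^2\to\infty$.
Bierens \cite{bierens83} and Andrews \cite{andrews95} extended his argument to
regression and to data-dependent bandwidths. Shen, Han and Witten \cite{shen20}
used Fourier expansions to obtain tail bounds for a $V$-statistic with a fixed
kernel. Averaging over shifts is the usual way to handle smoothed empirical
processes \cite{yukich92,vdV94}. Our contribution is the observation that these
devices reduce the analysis of the 2-TMLE to the empirical process theory used
for first-order estimators, under exactly the bandwidth condition of
\cite{DCvdL}.

One hypothesis requires interpretation. In \cite{DCvdL} the covariate density is
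compactly supported and smooth ``almost surely''. If this means smooth on
$\R^d$, the theorem is true, and we prove it without assuming that the density
is estimated consistently. If it allows a jump at the boundary of the support,
the second-order part of the theorem is false as stated. For that case we give a
counterexample and, for supports such as boxes, polytopes and ellipsoids, a
necessary and sufficient additional condition.

Section~\ref{first} sets out the notation and the first-order theory.
Section~\ref{second} states the theorem and explains the argument.
Section~\ref{example} describes the counterexample, and Section~\ref{discussion}
contains closing remarks. Complete proofs are in the Appendix.

\section{Review of First-Order Theory}\label{first}

We observe $n$ independent copies of $O=(W,A,AY)\sim P_0$, with empirical
distribution $P_n$. Here $A\in\{0,1\}$ indicates that the outcome $Y\in[0,1]$ is
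observed, and $W\in\R^d$ has a Lebesgue density $q_0$ that vanishes outside its
compact support $S$. Put
\[
g_0(w):=P_0(A=1\mid W=w),\qquad \bar Q_0(w):=E(Y\mid A=1,W=w),\qquad
\psi_0:=E\bar Q_0(W).
\]
We write $Pf:=\int f\dd P$, $\|f\|^2:=P_0f^2$ and $\G:=\sqrt n(P_n-P_0)$. The
letter $C$ stands for constants that depend neither on $n$, nor on the data, nor
on the bandwidth. An estimator $\hat\psi$ is \textit{asymptotically efficient} if
$\hat\psi-\psi_0=P_nD^{(1)}(P_0)+o_P(n^{-1/2})$, where
\[
D^{(1)}(P_0)(o):=\frac{a}{g_0(w)}\{y-\bar Q_0(w)\}+\bar Q_0(w)-\psi_0 .
\]

Call a class $\F$ of functions on the sample space \textit{small} if its members
are bounded by a constant $c$ and its uniform entropy integral
\[
J(\F):=\int_0^c\sup_\nu\sqrt{1+\log N(\epsilon,\F,L_2(\nu))}\dd\epsilon
\]
is finite. Here $N$ is the covering number and $\nu$ ranges over finitely
supported probability measures. By elementary covering arguments, single bounded
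functions are small, and so are sums, products and Lipschitz transformations of
small classes. Multiplying a class by a fixed function bounded by one does not
increase $J$. We use three facts from \cite{vdVW96}.
\begin{enumerate}[i)]
\item The indicators of a Vapnik--Chervonenkis (VC) class of sets form a small
class, and so do the pointwise limits of sequences in their symmetric convex
hull (Theorems 2.6.4 and 2.6.9).
\item If $\F$ is small, then $E\sup_{f\in\F}|\G f|^2\le CJ(\F)^2$ with $C$
universal (Theorem 2.14.1).
\item A small class is Donsker (Theorem 2.5.2). In particular, if
$\rho_n=o_P(1)$, then $\sup\{|\G f|:f\in\F,\ \|f\|\le\rho_n\}=o_P(1)$.
\end{enumerate}
All our classes are indexed by Polish spaces in a jointly Borel way, which
supplies the measurability these results require.

As usual, the uniform sectional variation norm \cite{gill95} refers to
c\`adl\`ag functions on a compact rectangle containing $S$. A function of norm at
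most $M$ has the form $w\mapsto\mu\{x:x\le w\}$ for a signed measure $\mu$ on the
rectangle with total variation at most $2^dM$ \cite[Theorem 3]{AD15}. We extend
it to $\R^d$ by this formula. Let $\V$ be the class of such functions when $\mu$
may be any signed measure on $\R^d$ with total variation at most $2^dM$. This
class is invariant under translation. It is small by i), because orthants form a
VC class.

Let $\hat g$ estimate $g_0$. A TMLE is $\hat\psi:=P_n\Qs$, where $\Qs$ is an
estimator of $\bar Q_0$ that solves
\begin{equation}\label{ee1}
\frac1n\sum_{i=1}^n\frac{A_i}{\hat g(W_i)}\{Y_i-\Qs(W_i)\}=0 .
\end{equation}
Then $\hat\psi=P_n\hat\chi$ for $\hat\chi:=a(y-\Qs)/\hat g+\Qs$, and conditioning
on $W$ shows that $P_0\hat\chi-\psi_0$ equals
\[
R_2:=\int\Big(1-\frac{g_0}{\hat g}\Big)(\Qs-\bar Q_0)\,q_0\dd w .
\]
Suppose that $\|\hat g-g_0\|+\|\Qs-\bar Q_0\|=o_P(1)$ and that, with probability
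tending to one, $\hat g,\Qs\in\V$ and $g_0,\hat g\ge\delta>0$ on $S$. On that
event $\hat\chi-\psi_0-D^{(1)}(P_0)$ lies in a fixed small class, and its norm is
$o_P(1)$. Hence iii) gives the familiar expansion
\begin{equation}\label{fo}
\hat\psi-\psi_0=P_nD^{(1)}(P_0)+R_2+o_P(n^{-1/2}).
\end{equation}

\section{Second-Order Estimation}\label{second}

The 2-TMLE solves a second equation whose purpose is to make $R_2$ negligible.
Let $\hat q$ be a working estimator of $q_0$, let $K$ be a kernel on $\R^d$, and
put $K_h(v):=h^{-d}K(v/h)$. With the abbreviations
\[
\hat f(o):=\frac{a\{y-\Qs(w)\}}{\hat g(w)^2\,\hat q(w)},\qquad
\hat\phi:=\frac{g_0\,q_0\,(\bar Q_0-\Qs)}{\hat g^2\,\hat q},
\]
the approximate second-order gradient and the third-order remainder of
\cite{DCvdL}, evaluated at $(\Qs,\hat g,\hat q)$, are
\begin{align*}
D^{(2)}_h(o_1,o_2)&:=2\hat f(o_1)\,K_h(w_1-w_2)\,\{\hat g(w_1)-a_2\},\\
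R_3&:=\int\Big(1-\frac{g_0q_0}{\hat g\hat q}\Big)\Big(1-\frac{g_0}{\hat g}\Big)
(\Qs-\bar Q_0)\,q_0\dd w .
\end{align*}
The function $\hat\phi$ is $q_0$ times the conditional mean of $\hat f$ given
$w$, and is zero outside $S$. For a signed measure $\mu$, we write $\mu^2D$ for
the integral of $D$ against $\mu\times\mu$.

\subsection{Kernel Smoothing and the Representation Error}

The mean of $D_h^{(2)}/2$ is $R_3-R_2$, up to a smoothing bias. The following is
Lemma~1 of \cite{DCvdL} with the contribution of the boundary made explicit. On
a first reading one may take $U=\R^d$, so that $q_0$ is smooth everywhere and
$B_h=0$.

\begin{lemma}\label{bias}
Assume that
\begin{enumerate}
\item $g_0$ has a version in $C^{m_0+1}(\R^d)$, and $q_0=\tilde q\,\one_U$, where
$\tilde q\in C^{m_0+1}(\R^d)$ and $U$ is $\R^d$ or any other Borel set whose
translates form a VC class;
\item $\int K=1$, $\int(1+|v|)^{m_0+1}|K(v)|\dd v<\infty$, and the moments of $K$
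of orders $1,\dots,m_0$ vanish.
\end{enumerate}
After multiplication by a smooth cutoff equal to one on $S$, take $g_0$ and
$\tilde q$ to have compact support, and define
\[
B_h:=\int\!\!\int_{z\notin U}\hat\phi(w)K_h(w-z)\{g_0(z)-\hat g(w)\}\,
\tilde q(z)\dd z\dd w .
\]
Whenever $\hat g,\hat q\ge\delta>0$ on $S$, we have for every $h>0$
\[
\big|\tfrac12P_0^2D^{(2)}_h-(R_3-R_2)-B_h\big|\le Ch^{m_0+1}\|\Qs-\bar Q_0\| .
\]
\end{lemma}

Any set described by finitely many polynomial inequalities may serve as $U$.

\subsection{Efficiency of the 2-TMLE}

Let
\[
\hat q_h(w):=\frac1n\sum_{i=1}^nK_h(w-W_i),\qquad
\hat g_h(w):=\frac{1}{n\,\hat q_h(w)}\sum_{i=1}^nK_h(w-W_i)A_i .
\]
For a bandwidth $\hat h$, which may depend on the data, the estimator of
\cite{DCvdL} is computed as follows.
\begin{enumerate}[{Step }1.]
\item \textit{Initial fit.} Estimate $g_0$ and $\bar Q_0$ by $\hat g$ and
$\hat{\bar Q}$.
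\item \textit{Covariates.} Form $\hat H^{(1)}:=1/\hat g$ and
$\hat H^{(2)}:=(1-\hat g_{\hat h}/\hat g)/\hat g$.
\item \textit{Update.} Using the observations with $A=1$, fit the logistic model
\[
\logit\bar Q_\epsilon=\logit\hat{\bar Q}+\epsilon_1\hat H^{(1)}
+\epsilon_2\hat H^{(2)} .
\]
Call the fitted function $\Qs$, and report $\hat\psi=P_n\Qs$.
\end{enumerate}
The score equation for $\epsilon_1$ is (\ref{ee1}). The one for $\epsilon_2$ is
\begin{equation}\label{ee2}
P_n^2D^{(2)}_{\hat h}=0
\end{equation}
with $\hat q=\hat q_{\hat h}$, because averaging $D^{(2)}_h/2$ over its second
argument gives $\hat f\,\hat q_h(\hat g-\hat g_h)$. For another working estimator
$\hat q$, one obtains (\ref{ee2}) by multiplying $\hat H^{(2)}$ by
$\hat q_{\hat h}/\hat q$. Only these two equations enter the proof.

\begin{theorem}\label{main}
Let $(\Qs,\hat g,\hat q,\hat h)$ solve (\ref{ee1}) and (\ref{ee2}), and let
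$\hat\psi=P_n\Qs$. Assume the two conditions of Lemma~\ref{bias}, and that
\begin{enumerate}
\item $\|\hat g-g_0\|=o_P(1)$ and $\|\Qs-\bar Q_0\|=o_P(1)$;
\item for some $\delta>0$, with probability tending to one,
$g_0,\hat g,\hat q\ge\delta$ on $S$;
\item for some $M<\infty$, with probability tending to one, the uniform sectional
variation norms of $\hat g$, $\Qs$ and $\hat q$ are at most $M$;
\item $K$ is $2d$ times differentiable, with integrable derivatives, and
$n\hat h^{2d}\to\infty$ in probability.
\end{enumerate}
Consider the alternatives
\begin{enumerate}
\item[5a.] $R_2=o_P(n^{-1/2})$;
\item[5b.] $R_3=o_P(n^{-1/2})$ and
$\hat h^{m_0+1}\|\Qs-\bar Q_0\|=o_P(n^{-1/2})$.
\end{enumerate}
Under 5a, $\hat\psi$ is asymptotically efficient. Under 5b,
\begin{equation}\label{so}
\hat\psi-\psi_0=P_nD^{(1)}(P_0)+B_{\hat h}+o_P(n^{-1/2}).
\end{equation}
Thus, under 5b, $\hat\psi$ is asymptotically efficient when $U=\R^d$, and for
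general $U$ it is so if and only if $B_{\hat h}=o_P(n^{-1/2})$.
\end{theorem}

The case $U=\R^d$ is Theorem~1 of \cite{DCvdL}, with smoothness understood on
$\R^d$ and with the tacit integrability conditions on $K$ written out. Those
conditions hold for the Gaussian kernel and for compactly supported $C^{2d}$
kernels. For general $U$, the theorem gives efficiency whenever the bound on the
representation error asserted in \cite{DCvdL} is valid, since that bound amounts
to $B_{\hat h}=O_P(\hat h^{m_0+1}\|\Qs-\bar Q_0\|)$.

The original Condition~1 also asks that $\hat q$ tend to zero, evidently a
misprint for $\hat q-q_0$. We do not need this assumption. Dropping it matters:
an estimator bounded below by $\delta$ cannot be consistent for a density that
decreases continuously to zero. This is also our reason for allowing
$U\ne\R^d$.

The proof is in the Appendix. By (\ref{fo}), (\ref{ee2}) and Lemma~\ref{bias},
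the task is to show that $(P_n^2-P_0^2)D^{(2)}_{\hat h}$ is $o_P(n^{-1/2})$. The
part of this quantity that is linear in $P_n-P_0$ is an average over shifts of
terms covered by iii). The key argument concerns the quadratic part. Write
$K(v)=\int\kappa(t)e^{it\cdot v}\dd t$ and $e_t(o):=e^{it\cdot w}$. Then
$K_h(w_1-w_2)=\int\kappa(ht)e_t(o_1)e_{-t}(o_2)\dd t$, so the two observations
separate. For bounded functions $f$ and $u$,
\begin{equation}\label{key}
(P_n-P_0)^2\{f(o_1)K_h(w_1-w_2)u(o_2)\}
=\frac1n\int\kappa(ht)\,\G(fe_t)\,\G(ue_{-t})\dd t .
\end{equation}
Multiplication by $e_t$ does not enlarge distances between functions, however
high the frequency. Hence ii) gives the same bound at every $t$, and integrating
over $t$ yields the following.

\begin{lemma}\label{quad}
Let $K$ and its derivatives up to order $2d$ be integrable, let $\F$ be small,
and let $u$ be a fixed function with $|u|\le1$. For every $h_0>0$,
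\[
E\sup_{h\ge h_0}\,\sup_{f\in\F}
\big|(P_n-P_0)^2\{f(o_1)K_h(w_1-w_2)u(o_2)\}\big|\le\frac{CJ(\F)}{nh_0^d}.
\]
\end{lemma}

The right side is $o(n^{-1/2})$ precisely when $nh_0^{2d}\to\infty$, which
accounts for Condition~4.

\paragraph{Comparison with Alternative Arguments.}
The outline of our proof, with two estimating equations, a representation error
and a $V$-statistic, is the one described in \cite{DCvdL}. The details there are
in a supplement that is not part of the arXiv version and that we have not seen.
We therefore compare Lemma~\ref{quad} with the two standard ways of bounding the
quadratic part. The first separates the diagonal, bounds the entropy of the
dilates of $K$, and invokes a maximal inequality for degenerate $U$-processes
\cite{NP87}, which rests on its own symmetrization and chaining arguments for
quadratic forms. The second integrates by parts in all $2d$ variables and bounds
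the statistic by $O_P(n^{-1})$ times a variation norm. The variation of
$(w_1,w_2)\mapsto K_h(w_1-w_2)$ is of order $h^{-2d}$, so a direct use of this
method requires $nh^{4d}\to\infty$. Identity (\ref{key}) avoids all these steps.
It includes the diagonal, and uniformity in $h$ follows from the monotonicity of
a weight.

\section{Illustration at the Boundary of the Support}\label{example}

We now show that the term $B_{\hat h}$ cannot be omitted from (\ref{so}).

\paragraph{Setup} Take $d=m_0=1$, $\hat h=h=n^{-1/4}$, and
\[
W\sim \mathrm{Unif}(0,1),\qquad A\mid W\sim \mathrm{Ber}\{(1+W)/3\},\qquad
Y\mid A=1,W\sim \mathrm{Ber}(1/2).
\]
Let $K$ be smooth and even, and let it vanish outside
$[-1,1]\cup\{2\le|v|\le3\}$. Choose it so that its restriction to $[-1,1]$ is a
probability density and
\[
\int_2^3K=0,\qquad \int_2^3|K|\le\frac18,\qquad
\gamma:=\int_2^3vK(v)\dd v\ne0 .
\]
Compute the 2-TMLE with $\hat q=\hat q_h$, $\hat g=\hat g_h$ and
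$\hat{\bar Q}=\frac12+\frac14\one_I$, where $I:=[h,2h)$. Then $\hat H^{(2)}=0$,
so the fit does not depend on $\epsilon_2$.

\paragraph{Results} Both $g_0$ and $q_0$ are infinitely differentiable at almost
every point. The next statement shows that the remaining hypotheses of
\cite{DCvdL} hold as well, and yet efficiency fails.

\begin{proposition}\label{counter}
In this example the conditions of Lemma~\ref{bias} hold with $U=[0,1]$,
Conditions 1--4 and 5b of Theorem~\ref{main} hold, and
$\|\hat q-q_0\|=o_P(1)$. However, $\sqrt n(\hat\psi-\psi_0)$ converges in
distribution to a normal law with mean $\gamma/4\neq0$.
\end{proposition}

\section{Discussion}\label{discussion}

The proof uses the variation bound only to place the nuisance functions and their
translates in a small class. It uses the differentiability of $K$ only to give
$|\kappa|$ an integrable, radially decreasing majorant, for which $d+1$
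integrable derivatives would suffice.

The boundary term is local. If $K$ is supported in the unit ball, the Lipschitz
continuity of $g_0$ gives
\[
|B_h|\le C\int_{\mathrm{dist}(w,U^c)\le h}
|\Qs-\bar Q_0|\,\big(|\hat g-g_0|+h\big)\,q_0\dd w ,
\]
so it is negligible when the estimators are accurate enough in a strip of width
$h$. We have not addressed the question, left open in \cite{DCvdL}, of
constructing a bandwidth selector that meets Conditions 4 and 5b.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{bias}}

Conditioning on the covariates gives
\[
\tfrac12P_0^2D^{(2)}_h
=\iint\hat\phi(w)K_h(w-z)\{\hat g(w)-g_0(z)\}\,q_0(z)\dd z\dd w .
\]
Subtracting $B_h$ replaces $q_0(z)$ by $\tilde q(z)$. From the definitions,
$R_3-R_2=\int\hat\phi\,(\hat g-g_0)q_0\dd w$, and $q_0=\tilde q$ wherever
$\hat\phi\ne0$. The quantity to be bounded is therefore
\[
\int\hat\phi\,\hat g\,(K_h*\tilde q-\tilde q)\dd w
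-\int\hat\phi\,\{K_h*(g_0\tilde q)-g_0\tilde q\}\dd w .
\]
By Taylor's formula and the moment conditions on $K$, both differences are
uniformly at most $Ch^{m_0+1}$ in absolute value. Finally, $|\hat\phi\hat g|$ and
$|\hat\phi|$ are at most $Cq_0|\Qs-\bar Q_0|$, whose integral is at most
$C\|\Qs-\bar Q_0\|$. \qed

\subsection{Proof of Lemma~\ref{quad}}

Since the derivatives of $K$ are integrable,
$\kappa(t):=(2\pi)^{-d}\int K(v)e^{-it\cdot v}\dd v$ satisfies
$|\kappa(t)|\le C(1+|t|)^{-2d}$. Thus $\kappa$ is integrable, Fourier inversion
holds at every point, and (\ref{key}) follows from Fubini's theorem. Put
\[
Z(t):=\sup_{f\in\F}|\G(fe_t)|\cdot|\G(ue_{-t})| .
\]
Fact ii), applied to the classes $\F\cos(t\cdot w)$ and $\F\sin(t\cdot w)$,
bounds the second moment of the first factor by $CJ(\F)^2$. The second moment of
the second factor is at most one. By the Cauchy--Schwarz inequality,
$EZ(t)\le CJ(\F)$ for every $t$. For all $h\ge h_0$ and $f\in\F$, the modulus of
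(\ref{key}) is at most
\[
\frac Cn\int(1+h_0|t|)^{-2d}Z(t)\dd t ,
\]
and this random variable has expectation at most $CJ(\F)/(nh_0^d)$. \qed

\subsection{Proof of Theorem~\ref{main}}

Conditions 1--3 give (\ref{fo}), which settles case 5a. Assume 5b, and work on
the event in Conditions 2 and 3. In the denominators of $\hat f$ and $\hat\phi$
we may replace $\hat g$ and $\hat q$ by their maxima with $\delta$, since this
changes nothing on $S$. As $x\mapsto1/\max(x,\delta)$ is Lipschitz, these
divisions preserve smallness.

\paragraph{Reduction.} Choose constants $\eta_n\downarrow0$ so slowly that
$(\hat h/\eta_n)^{m_0+1}\|\Qs-\bar Q_0\|$ is still $o_P(n^{-1/2})$. On the event
$\hat h>\eta_n$ we have
$|R_2|+|B_{\hat h}|\le C\|\Qs-\bar Q_0\|=o_P(n^{-1/2})$, so (\ref{so}) follows
from (\ref{fo}). We may therefore suppose that $\hat h\le\eta_n$.

By Lemma~\ref{bias} and 5b,
$R_2=B_{\hat h}-\frac12P_0^2D^{(2)}_{\hat h}+o_P(n^{-1/2})$. Substituting
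$P_n=P_0+(P_n-P_0)$ in (\ref{ee2}), as in Hoeffding's decomposition, gives
\begin{equation}\label{split}
-\tfrac12P_0^2D^{(2)}_{\hat h}
=\tfrac12(P_n-P_0)^2D^{(2)}_{\hat h}+(P_n-P_0)\ell ,
\end{equation}
where
$\ell(o):=\frac12\int\{D^{(2)}_{\hat h}(o,o')+D^{(2)}_{\hat h}(o',o)\}\dd P_0(o')$.
In view of (\ref{fo}), it suffices to show that both terms on the right of
(\ref{split}) are $o_P(n^{-1/2})$.

\paragraph{The quadratic term.} Fix $\lambda>0$ and define $h_0$ by
$h_0^d=\lambda n^{-1/2}$. By Condition~4, $\hat h\ge h_0$ with probability
tending to one. The functions $\hat f\hat g$ and $\hat f$ lie in a fixed small
class. Lemma~\ref{quad}, with $u=1$ and with $u=a$, and Markov's inequality give
\[
\Pr\big\{\sqrt n\,|(P_n-P_0)^2D^{(2)}_{\hat h}|>\epsilon\big\}
\le\frac{C}{\lambda\epsilon}+o(1)
\]
for each $\epsilon>0$. Let $n\to\infty$ and then $\lambda\to\infty$.

\paragraph{The linear term.} A change of variables shows that
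$\ell=\int K(v)\,\ell_{\hat hv}\dd v$, where
\[
\ell_s(o):=\hat f(o)\{\hat g(w)-g_0(w-s)\}q_0(w-s)
+\hat\phi(w+s)\{\hat g(w+s)-a\},\qquad s\in\R^d .
\]
All the $\ell_s$ lie in one fixed small class, because the translates of each
ingredient do:
\begin{itemize}
\item $\hat g$, $\hat q$ and $\Qs$ belong to $\V$. So does a version of
$\bar Q_0$. Indeed, by Conditions 1 and 3, $\bar Q_0$ is an $L_2(P_0)$ limit of
functions with variation norm at most $M$. By Helly's selection theorem, a
subsequence of these converges almost everywhere to a member of $\V$.
\item $g_0$ and $\tilde q$ are Lipschitz with compact support. Their translates,
restricted to $S$, have covering numbers $O(\epsilon^{-d})$ in the supremum norm.
\item The translates of $\one_U$ form a small class by i).
\end{itemize}
Since $q_0$ is bounded,
$\|\hat\phi(\cdot+s)\|^2\le C\int\hat\phi^2\dd w\le C\|\Qs-\bar Q_0\|^2$.
Together with the Lipschitz continuity of $g_0$, this gives
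\[
\|\ell_s\|\le C\big(\|\hat g-g_0\|+\|\Qs-\bar Q_0\|+|s|\big).
\]
Now split the integral over $v$ at $|v|=\eta_n^{-1/2}$:
\[
|\G\ell|\le\sup_{|s|\le\eta_n^{1/2}}|\G\ell_s|\int|K|
+\sup_{s}|\G\ell_s|\int_{|v|>\eta_n^{-1/2}}|K| .
\]
The first supremum is $o_P(1)$ by iii). The second is $O_P(1)$ by ii), and the
integral multiplying it tends to zero. Hence $\G\ell=o_P(1)$, which proves
(\ref{so}). \qed

\subsection{Proof of Proposition~\ref{counter}}

The conditions of Lemma~\ref{bias} and Condition~4 hold by construction. Let
$\hat r:=\hat g\hat q=n^{-1}\sum_iA_iK_h(\cdot-W_i)$. The expectations of
$\hat q(w)$ and $\hat r(w)$ for $w\in[0,1]$ are
\[
q_h(w)=\int_{-w/h}^{(1-w)/h}K(v)\dd v,\qquad
r_h(w)=g_0(w)q_h(w)+\frac h3\int_{-w/h}^{(1-w)/h}vK(v)\dd v .
\]
For large $n$ these functions have uniformly bounded variation, $q_h\ge1/4$, and
$r_h/q_h-g_0=O(h)$ uniformly. Moreover, $(q_h,r_h)$ equals $(1,g_0)$ on
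$[3h,1-3h]$ and equals $(1,g_0+\gamma h/3)$ on $I$.

Let $\xi$ be either $\hat q-q_h$ or $\hat r-r_h$. Uniformly in $w$,
\[
E\xi(w)^2\le\frac{C}{nh}=Ch^3,\qquad E\xi'(w)^2\le\frac{C}{nh^3}=Ch .
\]
Hence the variation and the supremum of $|\xi|$ on $[0,1]$ are $o_P(1)$. It
follows that $\hat q$ and $\hat g=\hat r/\hat q$ satisfy Conditions 2 and 3, that
$\|\hat q-q_0\|=o_P(1)$, and that $\sup|\hat g-g_0|=o_P(1)$. The first moment
bound above also gives
\begin{equation}\label{rates}
\|\hat g-g_0\|=O_P(h^{3/2}),\qquad
\int_I|\hat g-g_0-\gamma h/3|\dd w=O_P(h^{5/2}).
\end{equation}

The score for $\epsilon_1$ is $P_n\{a(y-\bar Q_\epsilon)/\hat g\}$. Since
$\hat g$ does not involve the outcomes, its value at zero is
\[
P_n\{a(y-\tfrac12)/\hat g\}-\tfrac14P_n(a\one_I/\hat g)=O_P(n^{-1/2})+O_P(h).
\]
With probability tending to one, its derivative on $[-1,1]$ is below a fixed
negative constant. So the fitted $\epsilon_1$ is $O_P(h)$. Therefore $\Qs$
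satisfies Condition~3, and
\[
\Qs-\bar Q_0=\tfrac14\one_I+O_P(h)\quad\text{uniformly on }[0,1].
\]
In particular, Condition~1 holds and
$h^2\|\Qs-\bar Q_0\|=O_P(h^{5/2})=o_P(n^{-1/2})$.

By (\ref{rates}), the $O_P(h)$ part of $\Qs-\bar Q_0$ contributes $O_P(h^{5/2})$
to each of $R_2$ and $R_3$. Uniformly on $I$, we have $\hat g\to1/3$ and
$1-g_0q_0/(\hat g\hat q)\to0$ in probability. Using (\ref{rates}) again,
\[
R_2=\frac14\cdot3\cdot\frac{\gamma h}{3}\cdot h+o_P(h^2),\qquad R_3=o_P(h^2).
\]
Since $h^2=n^{-1/2}$, Condition 5b holds, while $\sqrt nR_2\to\gamma/4$ in
probability. The conclusion follows from (\ref{fo}) and the central limit
theorem. \qed

\end{document}
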